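# Parallel Channels That Die

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bit stream is sent over $m\ge2$ parallel discrete memoryless channels. Each has positive capacity and fails permanently at a time that the receiver observes. The stream must be recovered in order. We ask what fraction of the capacity accumulated before the failures one code can deliver, for every sufficiently long pattern of lifetimes. For deterministic codes without feedback, at any fixed maximal error probability in $(0,1)$, the supremum of these fractions is exactly $1/\rho_m$, where
$$\rho_m=\inf_{y>1}\frac{(y+m-1)\ln y}{y-1}=\ln m+\ln\ln m+1+o(1).$$
With channel state feedback it is $1$. State feedback, which is useless for one channel that dies, is therefore worth a factor $2$ for two channels and $2.7456\ldots$ for three. The converse allows arbitrary nonlinear coding across channels and across the stream. It rests on differential inequalities for mutual information averaged over the faces of a simplex.

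> "Give a portion to seven, and also to eight; for thou knowest not what evil shall be upon the earth."
> — *Ecclesiastes 11:2*

## I. Introduction

The usual protection against a link that may fail is to install several. A message is then spread over cables, radios or servers that stop working one after another. Often only an unbroken initial segment of the message is useful, as with a compressed file or a progressively coded image. A transmitter that cannot see the failures must then decide in advance how much to entrust to each link.

Varshney, Mitter, and Goyal [1] studied a single channel that dies at a random time. In their scheme the decoded messages automatically form an initial segment of the stream, and they showed that reporting the channel state to the transmitter brings no gain. This paper asks what becomes of that conclusion for $m$ channels in parallel.

Suppose channel $i$ has capacity $C_i>0$ and lives for $t_i$ uses. A transmitter that knew the lifetimes could deliver about $\sum_iC_it_i$ bits, and state feedback is enough to match this. Without feedback, we show that the best fraction of $\sum_iC_it_i$ that can be delivered in order, for all lifetimes at which this sum is large, is $1/\rho_m$. This holds for deterministic codes at every maximal error probability $\eta\in(0,1)$, and the value depends on neither $\eta$ nor the channel laws. The guarantee is required for each pattern of lifetimes, so no death distribution needs to be known.

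The design trade-off is in how widely each part of the stream is spread in time. A part sent early is received when all channels have moderate lifetimes, but early channel uses are scarce. A part sent late is cheap, but it is received only if some channel lives long. An optimal scheme cuts the stream into layers, codes them separately, and spreads each uniformly over a window whose endpoints have a fixed ratio. Most of our work goes into proving that no joint coding of the layers does better.

The closest earlier results concern priority encoding transmission [2] and symmetrical multilevel diversity coding [3], [4], where each description arrives whole or not at all. For identical noiseless channels they bound our fraction above by $1/(1+\frac12+\cdots+\frac1m)$. Unequal lifetimes make the problem harder: the true values for two and three channels are $1/2$ and $0.364\ldots$, against bounds of $2/3$ and $6/11$, and a term $\ln\ln m$ appears for large $m$. Optimality of separate coding cannot be presumed, since it fails in asymmetric multilevel diversity coding with three descriptions [5]. Our converse keeps the layer-by-layer conditioning of [2]–[4], and extends Han's inequality [6] to descriptions cut off at arbitrary points.

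Universally decodable matrices [7], [8] recover one message of fixed size from any prefixes of sufficient total length. A noisy counterpart serves as our code for a single layer. Li [9] studied in-order decoding at several constant rates by receivers with different erasure probabilities. Langberg and Sabag [10] used competitive ratios for rateless coding over an unknown channel that does not change with time. Zeng, Zhang, and Cui [11] considered parallel dying channels, measuring the outage probability at a fixed rate.

The constant $\rho_m$ has appeared in statistics. Vovk and Wang [12] showed, for $m\ge3$, that it is the least multiplier that makes the harmonic mean of $m$ arbitrarily dependent p-values a valid p-value. Our windows correspond to the ramp functions in the Embrechts–Puccetti bound for sums of dependent risks [13]. Testing such a bound against a measure on a surface of constant sum is the idea of complete mixability [14]. A converse for all codes needs measures that are also compatible with information inequalities, and we construct these explicitly. No result of [12]–[14] is used in the proofs.

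Section II gives the channel model, and Section III gives the communication system and performance criterion. Section IV states the main result and develops the coding schemes. Section V proves the converse. Section VI gives examples, and Section VII lists open questions.

## II. Channel Model

There are $m\ge2$ channels. While alive, channel $i$ is a discrete memoryless channel with finite alphabets and capacity $C_i>0$ bits. Noise is independent across channels. Channel $i$ is alive in slots $s=1,\ldots,T_i$, where $T_i\in\{0,1,2,\ldots\}$. Afterwards it outputs a symbol $?$ that it never produces while alive.

The lifetimes $T=(T_1,\ldots,T_m)$ are independent of the message and the noise, but may depend on each other in any way. We condition throughout on a *death pattern* $T=t$, which the receiver can read from the outputs.

Let $X_{i,s}$ and $Y_{i,s}$ be the input and output of channel $i$ in slot $s$. Write $Y^t=(Y_{i,s}:1\le i\le m,\ s\le t_i)$ and $C_\Sigma=\sum_iC_i$.

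**Definition 1.** The *accumulated capacity* of a death pattern is $v(t)=\sum_iC_it_i$.

Information is measured in bits. We write $[x]_+=\max\{x,0\}$, $|\tau|=\sum_i\tau_i$, $\mathbf 1$ for the all-ones vector, and $e_i$ for the $i$th unit vector.

## III. Communication System

The message is an infinite bit stream $w=(w_1,w_2,\ldots)$, all of which is available to the transmitter. Its first $b$ bits are denoted $w^b$.

**Definition 2.** A *code* consists of deterministic measurable encoding functions $X_{i,s}=f_{i,s}(w)$ and a decoder that maps $(t,Y^t)$ to an estimate $\hat W$ of the stream. In a *code with state feedback*, $f_{i,s}$ may also depend on the states of all channels in slots $1,\ldots,s-1$.

No block structure is imposed. Any input letter may depend on any part of the stream.

### A. Performance Measures

As in [1], reliability is measured by maximal error probability.

**Definition 3.** Let $0<\eta<1$. A fraction $r\ge0$ is *achievable at $\eta$-reliability* if there are a code and a number $v_0$ such that
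$$\Pr\big[\hat W^{\lfloor rv(t)\rfloor}\ne w^{\lfloor rv(t)\rfloor}\,\big|\,w,t\big]\le\eta \tag{1}$$
for every stream $w$ and every $t$ with $v(t)\ge v_0$. The supremum of achievable fractions is $r^*(\eta)$ without feedback and $r^*_{\rm fb}(\eta)$ with state feedback.

A decoder satisfying (1) can release $\lfloor rv(t)\rfloor$ bits when $v(t)\ge v_0$, and nothing otherwise. Its expected transmission volume is then at least $r\,\mathrm E[v(T)]-rv_0-1$ under every joint death distribution.

## IV. Limits on Communication

The main result is the following.

**Proposition 1.** *For any $m\ge2$ channels as in Section II and any $0<\eta<1$,*
$$r^*(\eta)=\frac1{\rho_m}\quad\text{and}\quad r^*_{\rm fb}(\eta)=1,\qquad\text{where}\quad\rho_m=\inf_{y>1}\frac{(y+m-1)\ln y}{y-1}.$$

It follows from Propositions 2, 3 and 4 below.

### A. The Constant

Put $c_l=\frac1l-\frac1m$. For $1\le j\le m-1$ and $0<\zeta<1$, define
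$$\Delta_j(\zeta)=\sum_{l>j}c_l\zeta^l=\int_0^\zeta\frac{z^j}{1-z}\,dz-\frac{\zeta^{j+1}}{m(1-\zeta)}. \tag{2}$$
Since $c_l$ has the sign of $m-l$, the function $\zeta^{-m}\Delta_j(\zeta)$ is strictly decreasing.

**Lemma 1.** *For $m\ge3$, the equation $my\ln y=(y-1)(y+m-1)$ has a unique root $y_m>1$. Moreover $\Delta_1(\zeta)\ge0$ for $\zeta\le1-1/y_m$, with equality at $\zeta=1-1/y_m$. Setting $y_2=1$, for all $m\ge2$ we have*
$$y_m\ge m-1,\qquad \rho_m=\frac{(y_m+m-1)^2}{my_m}. \tag{3}$$
*As $m\to\infty$, $\rho_m=\ln m+\ln\ln m+1+o(1)$.*

*Proof.* Let $\psi(y)=(y+m-1)\ln y/(y-1)$. Direct computation gives
$$\Delta_1(1-1/y)=\ln y-\frac{(y-1)(y+m-1)}{my},\qquad \psi'(y)=-\frac{m\,\Delta_1(1-1/y)}{(y-1)^2}.$$
For $m=2$ we have $\Delta_1<0$, so $\rho_2=\psi(1+)=2$, in agreement with (3).

For $m\ge3$, the function $\zeta^{-m}\Delta_1(\zeta)$ decreases from $+\infty$ to $-\infty$. This gives the unique root and the sign of $\Delta_1$. The root minimizes $\psi$, and substitution gives the formula for $\rho_m$. At $y=m-1$ we have $\Delta_1(1-1/y)=\ln y-2(y-1)/(y+1)\ge0$, so $y_m\ge m-1$.

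Finally, the root satisfies $(y_m+m-1)/m=y_m\ln y_m/(y_m-1)=\ln y_m+o(1)$. Hence $y_m/m\to\infty$, and then $y_m\sim m\ln m$. By (3), $\rho_m=\ln y_m+1+o(1)$. ∎

### B. Coding a Single Layer

A codeword for one layer is an array with one row for each channel.

**Lemma 2.** *For every $0<\epsilon<1$ there is $\gamma>0$ such that the following holds for all large $V$. There is a codebook carrying $\lfloor(1-\epsilon)V\rfloor$ bits such that, whenever $\sum_iC_in_i\ge V$, the outputs for the first $n_i$ letters of each row $i$ can be decoded with maximal error probability at most $e^{-\gamma V}$.*

*Proof.* Truncating each $n_i$ to $\lceil V/C_i\rceil$ preserves the hypothesis. So only $O(V^m)$ vectors $(n_i)$ need to be considered, and later letters of each row may be arbitrary.

Let $M=2^{\lfloor(1-\epsilon)V\rfloor}$. Draw $2M$ codewords with independent letters, using a capacity-achieving distribution for each row. For fixed $(n_i)$, Shannon's threshold bound [15] shows that the mean error probability is at most
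$$\Pr[\imath\le(1-\epsilon/2)V]+2M\,2^{-(1-\epsilon/2)V},$$
where $\imath$ is the information density of the transmitted codeword. This is a sum of $O(V)$ independent bounded variables, with mean $\sum_iC_in_i\ge V$. By Hoeffding's inequality the bound is exponentially small in $V$, uniformly in $(n_i)$.

Sum the error probabilities over all $(n_i)$, and fix a codebook for which the sum is at most its mean. Discard the half of the codewords with the largest summed error probabilities. ∎

### C. $\eta$-Reliable Communication

**Proposition 2.** *For every $0<\eta<1$, $r^*(\eta)\ge1/\rho_m$.*

*Proof.*

*Code design.* Fix $y>1$, a positive integer $L$, and $0<\epsilon<1$. Put $q=y^{1/L}$ and
$$V_\ell=\frac{(y-1)q^\ell}{L}-C_\Sigma .$$
Choose $\ell_0$ so large that Lemma 2 applies to every $V_\ell$ with $\ell\ge\ell_0$, and $\sum_{\ell\ge\ell_0}e^{-\gamma V_\ell}\le\eta$. Cut the stream into consecutive layers $\ell=\ell_0,\ell_0+1,\ldots$ of $\lfloor(1-\epsilon)V_\ell\rfloor$ bits. Encode each by Lemma 2.

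*Encoding.* Row $i$ of the codeword for layer $\ell$ is sent, in order, in those slots $s$ of channel $i$ for which
$$q^\ell<C_is\le yq^\ell\quad\text{and}\quad s\equiv\ell\pmod L .$$
For a given slot, the first condition holds for exactly $L$ consecutive integers $\ell$. Hence no slot is assigned twice. Unassigned slots carry a fixed letter.

*Decoding.* The receiver decodes every layer for which $(y+m-1)q^\ell\le v(t)$.

*Performance analysis.* Consider such a layer. The number $n_i$ of its letters received on channel $i$ satisfies
$$C_in_i\ge\frac{\min\{C_it_i,\,yq^\ell\}-q^\ell}{L}-C_i .$$
If $C_it_i\ge yq^\ell$ for some $i$, that channel alone gives $C_in_i\ge V_\ell$. Otherwise, summing over $i$ gives $\sum_iC_in_i\ge(v(t)-mq^\ell)/L-C_\Sigma\ge V_\ell$. So all these layers are decoded correctly with probability at least $1-\eta$, for every stream.

For large $v(t)$, the first layer $\ell$ that is not decoded has $q^{\ell}>v(t)/(y+m-1)$. Summing a geometric series shows that the number of decoded bits is at least
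$$\frac{(1-\epsilon)(y-1)}{L(q-1)(y+m-1)}\,v(t)-O(\log v(t)).$$
As $L\to\infty$, $L(q-1)\to\ln y$. Let $\epsilon\to0$ and optimize over $y$. ∎

### D. Channel State Feedback

From here on, $W$ denotes a stream of independent equiprobable bits. The upper bound in the next proposition uses Lemma 3, which follows it.

**Proposition 3.** *For every $0<\eta<1$, $r^*_{\rm fb}(\eta)=1$.*

*Proof.* Use Lemma 2 with $V_\ell=\ell$ for $\ell\ge\ell_0$, choosing $\ell_0$ as before. Send layer $\ell$ on all channels until the feedback shows that $\sum_iC_in_i\ge\ell$, then start the next layer. The receiver can reconstruct this schedule from $t$. Layer $\ell$ uses at most $\ell+C_\Sigma$ of the accumulated capacity, and $O(\sqrt{v(t)})$ layers are started. Thus $(1-\epsilon)v(t)-O(\sqrt{v(t)})$ bits are decoded with error probability at most $\eta$.

Conversely, for fixed $t$ the inputs are functions of $W$, so $I(W;Y^t)\le v(t)$. Lemma 3 then gives $\lfloor rv(t)\rfloor\le v(t)+o(v(t))$. ∎

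The following is the blowing-up argument of Ahlswede, Gács, and Körner [16].

**Lemma 3.** *If a code, with or without state feedback, satisfies (1), then $H(W^{\lfloor rv(t)\rfloor}\mid Y^t)=o(v(t))$, uniformly in $t$ as $v(t)\to\infty$.*

*Proof.* Put $b=\lfloor rv(t)\rfloor$ and $n=|t|$, so that $n=\Theta(v(t))$. Let $Y'$ be an output array nearest to $Y^t$ in Hamming distance among those that the decoder maps to the correct prefix $W^b$. Ties are broken by a fixed rule. Call this distance $d$.

Given $W=w$, the distance $d$ is a function of $n$ independent outputs, and changing one output changes it by at most one. For such functions, McDiarmid's inequality [17] states that $\Pr[d\le\mathrm Ed-x]\le e^{-2x^2/n}$ for $x\ge0$. Since $\Pr[d=0]\ge1-\eta$, we get $\mathrm Ed\le n\epsilon_n$, where $\epsilon_n=\sqrt{-\ln(1-\eta)/(2n)}$.

Now $W^b$ is a function of $Y'$. Fano's inequality in each coordinate, together with concavity, gives for large $n$
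$$H(W^b\mid Y^t)\le H(Y'\mid Y^t)\le n\big[h_2(\epsilon_n)+\epsilon_n\log_2A\big]=o(n),$$
where $h_2$ is the binary entropy function and $A$ is the largest output alphabet size. ∎

## V. Converse Arguments

We track the information that the outputs carry about the part of the stream beyond a given prefix, as a function of the death pattern. A potential function measures this information. It can grow only slowly as the lifetimes lengthen, and each newly decodable layer removes a definite amount of it.

### A. No Code Exceeds $1/\rho_m$

**Definition 4.** A *profile* is a continuously differentiable function $h:[0,\infty)^m\to[0,\infty)$ that is symmetric in its arguments, nondecreasing in each, and zero near the origin. It is *admissible* if, in addition, $\partial_ih\le1$ and $\partial_ih$ is nonincreasing in every coordinate other than the $i$th.

For each $k>0$ we shall construct a linear functional $\Psi_k$ with three properties.

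- **(P1)** For every profile $h$, $0\le\Psi_k(h)<\infty$.
- **(P2)** If $h$ is admissible and $k<k'$, then $\Psi_{k'}(h)\le\Psi_k(h)+\ln(k'/k)$.
- **(P3)** If $g$ is a profile and $g(\tau)\ge\delta>0$ whenever $|\tau|=k$, then $\Psi_k(g)\ge\rho_m\delta/k$.

We first deduce the converse from these properties. The construction and its lemmas come afterwards.

**Proposition 4.** *For every $0<\eta<1$, $r^*(\eta)\le1/\rho_m$.*

*Proof.* Fix a code without feedback that satisfies (1) with $r>0$. Let $F_b(t)=I(W;Y^t\mid W^b)$. The inputs do not depend on $t$, so all the $Y^t$ can be regarded as parts of one infinite output array. By memorylessness,
$$F_b(t+e_i)-F_b(t)=H(Y_{i,t_i+1}\mid Y^t,W^b)-H(Y_{i,t_i+1}\mid X_{i,t_i+1}). \tag{4}$$
This increment lies in $[0,C_i]$ and is nonincreasing in $t_j$ for $j\ne i$. For $b\le b'$, the chain rule gives
$$F_b(t)-F_{b'}(t)=b'-b-H(W^{b'}\mid Y^t,W^b), \tag{5}$$
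which is nondecreasing in $t$ and zero at $t=0$.

Next we rescale, smooth and symmetrize. Let $U_1,\ldots,U_m$ be independent with the triangular density $\varphi(x)=[1-|x-1|]_+$. For $\tau\in[0,\infty)^m$, put $t_i(\tau)=[\lfloor\tau_i/C_i-U_i\rfloor]_+$. Then
$$|\tau|-3C_\Sigma\le v(t(\tau))\le|\tau|. \tag{6}$$
The function $\tau\mapsto\mathrm EF_b(t(\tau))$ vanishes near the origin and is continuously differentiable. Its $i$th partial derivative is
$$\frac1{C_i}\sum_{s\ge1}\varphi\Big(\frac{\tau_i}{C_i}-s\Big)\,\mathrm E\big[F_b(s,t_{-i}(\tau))-F_b(s-1,t_{-i}(\tau))\big],$$
where $(s,t_{-i})$ is $t$ with its $i$th entry replaced by $s$. The integer translates of $\varphi$ sum to one. By (4), the derivative therefore lies in $[0,1]$ and is nonincreasing in the other coordinates.

Let $h_b(\tau)$ be the average of $\mathrm EF_b(t(\cdot))$ over all permutations of the coordinates of $\tau$. Then $h_b$ is admissible. By (5), $h_b-h_{b'}$ is a profile for $b\le b'$.

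Fix $q>1$. For large $n$ put $k_n=q^n$ and $b_n=\lfloor r(k_n-3C_\Sigma)\rfloor$. If $|\tau|=k_n$, then (6) gives $b_n\le\lfloor rv(t(\tau))\rfloor$. By (5) and Lemma 3,
$$h_{b_{n-1}}(\tau)-h_{b_n}(\tau)\ge r(k_n-k_{n-1})-o(k_n)$$
uniformly on $|\tau|=k_n$. Applying (P3) and then (P2),
$$\begin{aligned}\Psi_{k_n}(h_{b_n})&\le\Psi_{k_n}(h_{b_{n-1}})-\rho_mr(1-1/q)+o(1)\\&\le\Psi_{k_{n-1}}(h_{b_{n-1}})+\ln q-\rho_mr(1-1/q)+o(1).\end{aligned}$$
By (P1), the sequence $\Psi_{k_n}(h_{b_n})$ is finite and nonnegative. Hence $\rho_mr(1-1/q)\le\ln q$. Letting $q\downarrow1$ gives $\rho_mr\le1$. ∎

**Remark 1.** Suppose (1) holds only on average over $W$, and possibly over randomness shared by the terminals. Condition all information quantities on that randomness, and apply Fano's inequality to each layer in place of Lemma 3. The same proof gives $r\le1/((1-\eta)\rho_m)$. So these relaxations do not help as $\eta\to0$.

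### B. Inequalities on the Faces of a Simplex

For $1\le j\le m-1$ and $D\ge0$, let
$$S_j(D)=\{z\in[0,\infty)^m:\ z_1+\cdots+z_j=D,\ \ z_{j+1}=\cdots=z_m=0\}.$$
Integrals over $S_j(D)$ use Lebesgue measure in any $j-1$ of the first $j$ coordinates, and a unit point mass when $j=1$. This measure is symmetric in the first $j$ coordinates and has total mass $D^{j-1}/(j-1)!$.

Given a profile $h$, define
$$K_j(a,D)=\int_{S_j(D)}\big[h(a\mathbf 1+z)-h(a\mathbf 1)\big]dz,\qquad \lambda(x)=\partial_1h(x\mathbf 1)=\frac1m\frac{d}{dx}h(x\mathbf 1).$$
For $0\le a\le u$, define
$$\Phi_j(a,u)=\frac{(j-1)!}{j}K_j(a,u-a)+\int_0^a(u-x)^{j-1}\lambda(x)\,dx. \tag{7}$$
The function $\Phi_j$ is nonnegative, continuously differentiable, and linear in $h$.

If $h(\tau)=\sum_if(\tau_i)$, as happens when the channels carry independent information, then $\Phi_j(a,u)=\int_0^u(u-x)^{j-1}f'(x)\,dx$. In that case $\partial_a\Phi_j=0$ and $\partial_u\Phi_j=(j-1)\Phi_{j-1}$ for $j\ge2$. Dependence between the channels turns both identities into inequalities in the direction we need.

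**Lemma 4.** *If $h$ is admissible, then $\partial_u\Phi_1\le1$ and*
$$\partial_a\Phi_j\le0\quad(1\le j\le m-1),\qquad \partial_u\Phi_j\le(j-1)\Phi_{j-1}\quad(2\le j\le m-1).$$

*Proof.* The first claim holds because $\partial_u\Phi_1=\partial_1h(u,a,\ldots,a)$.

Put $D=u-a$, $K_0=0$, and $G_j=\int_{S_j(D)}\partial_1h(a\mathbf 1+z)\,dz$. Differentiate $K_j$ with $z_2,\ldots,z_j$ as the free coordinates. The boundary term lies on the face $z_1=0$, and by symmetry it equals $K_{j-1}$. Thus
$$\partial_DK_j=G_j+K_{j-1}. \tag{8}$$

For $z\in S_j(D)$ and $i>j$, admissibility gives $\partial_ih(a\mathbf 1+z)\le\lambda(a)$. Each index $i\le j$ contributes $G_j$ to $\partial_aK_j$, and the derivative of $h(a\mathbf 1)$ is $m\lambda(a)$. Hence
$$\partial_aK_j\le jG_j-j\lambda(a)\frac{D^{j-1}}{(j-1)!}. \tag{9}$$

We next show that
$$(j-1)G_j\le K_{j-1}. \tag{10}$$
This is trivial for $j=1$. For $j\ge2$, use $z_1,\ldots,z_{j-1}$ as the free coordinates in $G_j$. Replacing $z_j$ by zero can only increase $\partial_1h$. After this replacement, integrating over $z_1$ gives
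$$\begin{aligned}G_j&\le\int_{S_{j-1}(D)}\big[h(a\mathbf 1+z)-h(a\mathbf 1+z-z_1e_1)\big]dz\\&=\frac1{j-1}\int_{S_{j-1}(D)}\sum_{i<j}\big[h(a\mathbf 1+z)-h(a\mathbf 1+z-z_ie_i)\big]dz.\end{aligned}$$
By admissibility, the $i$th difference can only increase if $z_{i+1},\ldots,z_{j-1}$ are set to zero. The resulting differences telescope to $h(a\mathbf 1+z)-h(a\mathbf 1)$, as in the proof of Han's inequality. This proves (10).

Now (7), (8) and (9) give
$$\partial_a\Phi_j=\frac{(j-1)!}{j}(\partial_aK_j-\partial_DK_j)+D^{j-1}\lambda(a)\le\frac{(j-1)!}{j}\big[(j-1)G_j-K_{j-1}\big],$$
which is nonpositive by (10).

For $j\ge2$, (8) and (10) give $\partial_DK_j\le\frac j{j-1}K_{j-1}$. Therefore
$$\partial_u\Phi_j\le(j-2)!\,K_{j-1}+(j-1)\int_0^a(u-x)^{j-2}\lambda(x)\,dx=(j-1)\Phi_{j-1}.\qquad∎$$

### C. The Potential

Choose *thresholds* $\kappa$ with $1=\kappa_1\ge\kappa_2\ge\cdots\ge\kappa_{m-1}>1/m$, and put $\kappa_m=0$. For $1\le j\le m-1$, let $\nu_j$ be the measure with density $ju^{-j-1}$ on $(\kappa_{j+1},\kappa_j)$ and an atom of mass $\kappa_j^{-j}$ at $\kappa_j$. For $0<u\le1$, put
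$$a(u)=\min\Big\{u,\frac{1-u}{m-1}\Big\},\qquad D(u)=u-a(u).$$
When $u\ge1/m$, every point of $a(u)\mathbf 1+S_j(D(u))$ has coordinate sum $1$. Define
$$\Psi_k^\kappa(h)=\sum_{j=1}^{m-1}k^{-j}\int\Phi_j\big(ka(u),ku\big)\,d\nu_j(u). \tag{11}$$
A change of variables in (7) shows that
$$\Psi^\kappa_k(h)=k^{-1}\,\Psi_1^\kappa\big(h(k\,\cdot)\big). \tag{12}$$

The integrands in (11) are nonnegative and bounded, and they vanish near $u=0$. So $\Psi^\kappa_k(h)$ is nonnegative and bounded uniformly in $\kappa$. We shall take $\Psi_k=\mathrm E\,\Psi^\kappa_k$ for random thresholds whose law depends only on $m$. Then (P1) holds, and (P2) follows from the next lemma by integration.

**Lemma 5.** *For admissible $h$ and any thresholds, $\frac d{dk}\Psi_k^\kappa(h)\le1/k$.*

*Proof.* Put $u_j=\kappa_jk$ and $a_k(u)=\min\{u,(k-u)/(m-1)\}$. Then
$$\Psi_k^\kappa(h)=\sum_{j=1}^{m-1}\left[\frac{\Phi_j(ka(\kappa_j),u_j)}{u_j^j}+j\int_{u_{j+1}}^{u_j}\frac{\Phi_j(a_k(u),u)}{u^{j+1}}\,du\right].$$
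The integrands are continuous, locally Lipschitz in $k$, and differentiable in $k$ except at $u=k/m$. So Leibniz's rule applies.

Both $ka(\kappa_j)$ and $a_k(u)$ are nondecreasing in $k$. By Lemma 4, every term containing $\partial_a\Phi_j$ is nonpositive and may be dropped. The term from differentiating $u_j^{-j}$ cancels the term from the upper limit of the $j$th integral. What remains is
$$\frac{\partial_u\Phi_1(0,k)}{k}+\sum_{j=2}^{m-1}\frac{\kappa_j}{u_j^j}\big[\partial_u\Phi_j-(j-1)\Phi_{j-1}\big]\big(ka(\kappa_j),u_j\big).$$
By Lemma 4 this is at most $1/k$. ∎

### D. Optimizing the Thresholds

It remains to choose the law of the thresholds so that (P3) holds. Put
$$\beta=\frac{y_m}{y_m+m-1},\qquad\zeta(u)=1-\frac{a(u)}u,\qquad J(u)=\#\{j:\kappa_j>u\}.$$
On $[1/m,1]$ the function $\zeta$ increases from $0$ to $1$, and $\zeta(\beta)=1-1/y_m$.

**Lemma 6.** *There are random thresholds, with $\kappa_j\le\beta$ for all $j\ge2$, such that*
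$$\mathrm E\,\Delta_{J(u)}(\zeta(u))=0\qquad\text{for }1/m<u\le\beta .$$

*Proof.* For $m=2$ we have $\beta=1/2$ and there is nothing to prove. For $m\ge3$ and $2\le l\le m-1$, put
$$P_l(\zeta)=\min\Big\{1,\ \frac{[-\Delta_l(\zeta)]_+}{c_l\zeta^l}\Big\}.$$
These continuous functions have the following properties.

- $P_l$ is nondecreasing, because $\zeta^{-l}[-\Delta_l]_+=\zeta^{m-l}[-\zeta^{-m}\Delta_l]_+$.
- $P_l(0+)=0$, because $[-\Delta_l]_+\le-\Delta_{m-1}=O(\zeta^{m+1})$.
- $P_l=1$ exactly when $\Delta_{l-1}\le0$, because $\Delta_{l-1}=\Delta_l+c_l\zeta^l$. In particular $P_l(\zeta(\beta))=1$, since $\Delta_{l-1}\le\Delta_1=0$ there.
- $P_l\le P_{l+1}$ for $l\le m-2$, because $P_l>0$ implies $\Delta_l<0$ and hence $P_{l+1}=1$.

Let $Z$ be uniform on $(0,1)$, and let $\kappa_l$ be the least $u\in(1/m,\beta]$ with $P_l(\zeta(u))\ge Z$. The thresholds are then correctly ordered, and $\Pr[\kappa_l\le u]=P_l(\zeta(u))$.

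For $1/m<u\le\beta$ and $\zeta=\zeta(u)$,
$$\Delta_{J(u)}(\zeta)=\Delta_{m-1}(\zeta)+\sum_{l=2}^{m-1}c_l\zeta^l\,\mathbb 1\{\kappa_l\le u\}.$$
Also $c_l\zeta^lP_l=[-\Delta_l]_+-[-\Delta_{l-1}]_+$. The expectation therefore telescopes to $\Delta_{m-1}+[-\Delta_{m-1}]_+-[-\Delta_1]_+$. This is zero, because $\Delta_{m-1}\le0\le\Delta_1$ by (2) and Lemma 1. ∎

**Lemma 7.** *With the thresholds of Lemma 6, $\Psi_k=\mathrm E\,\Psi_k^\kappa$ satisfies (P3).*

*Proof.* By (12) and linearity, we may take $k=\delta=1$.

*Reduction to one parameter.* The function $x\mapsto\min\{g(x\mathbf 1),1\}$ is continuous and nondecreasing. It equals $0$ at $x=0$ and $1$ at $x=1/m$. It is thus the distribution function of a random variable $\xi\in(0,1/m)$, which we take independent of $\kappa$.

Let $u\ge1/m$ and $a=a(u)$. For $z\in S_j(D(u))$, the hypothesis on $g$ and its monotonicity give
$$g(a\mathbf 1+z)-g(a\mathbf 1)\ge[1-g(a\mathbf 1)]_+=\Pr[\xi>a].$$
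Also, the measure $dg(x\mathbf 1)$ dominates the law of $\xi$. So for all $0<u\le1$, the function $\Phi_j$ formed from $g$ satisfies
$$\Phi_j(a(u),u)\ge\mathrm E_\xi\left[\frac{D(u)^{j-1}}j\,\mathbb 1\{u>u_\xi\}+\frac{(u-\xi)^{j-1}}m\,\mathbb 1\{\xi\le u\le u_\xi\}\right], \tag{13}$$
where $u_\xi=1-(m-1)\xi$ lies in $(1/m,1)$ and $a(u_\xi)=\xi$.

For $0<x\le u\le1$, define
$$R(x,u)=\frac1x\Big(1-\frac xu\Big)^{J(u)},\qquad M(u)=\sum_j\frac1j\int_{(u,1]}D^{j-1}\,d\nu_j ,$$
the latter for $u>1/m$. Both are right-continuous in $u$. Where $J=j$, we have $\partial_uR=j(u-x)^{j-1}u^{-j-1}$. At $u=\kappa_j$, the drop of the exponent from $j$ to $j-1$ adds $(u-x)^{j-1}u^{-j}$ to $R$. Hence, as measures on $u>x$,
$$d_uR(x,u)=\sum_j(u-x)^{j-1}\,d\nu_j(u). \tag{14}$$
Since $R(\xi,\xi)=0$ and no threshold equals $\xi$, integrating (13) against $\nu_j$ and summing over $j$ gives
$$\Psi_1^\kappa(g)\ge\mathrm E_\xi\,\Gamma(u_\xi),\qquad\text{where}\quad\Gamma(u)=M(u)+\frac1mR(a(u),u).$$
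It suffices to prove that $\mathrm E_\kappa\Gamma(u)\ge\rho_m$ for every $u\in(1/m,1)$.

*The case $u\ge\beta$.* Here $J(u)=1$ and only $\nu_1$ has mass in $(u,1]$. So $M(u)=1/u$ and $R(a(u),u)=1/a(u)-1/u$. Put $y=u/a(u)$. Then $y\ge y_m$, $a(u)=1/(y+m-1)$, and
$$\Gamma(u)=\frac{(y+m-1)^2}{my}.$$
This expression increases for $y\ge m-1$. By (3) it is at least $\rho_m$, with equality at $u=\beta$. This finishes the proof for $m=2$.

*The case $u<\beta$.* Let $B(u)=\int_{a(u)}^uR(x,u)\,dx$. Substituting $x=u(1-z)$ and using (2),
$$B(u)-\frac{D(u)}mR(a(u),u)=\Delta_{J(u)}(\zeta(u)). \tag{15}$$
On $(1/m,\beta]$ we have $R(u,u)=0$, $a'=-1/(m-1)$ and $D'=m/(m-1)$. By (14),
$$dB=\sum_j\frac{D^j}j\,d\nu_j+\frac{R(a(u),u)}{m-1}\,du=-D\,dM+\frac{R(a(u),u)}{m-1}\,du .$$
The jumps of $M$ and $B/D$ therefore cancel. Between thresholds, (15) gives
$$\Big(M+\frac BD\Big)'=\frac{R(a(u),u)}{(m-1)D}-\frac{mB}{(m-1)D^2}=-\frac{m\,\Delta_{J(u)}(\zeta(u))}{(m-1)D^2}.$$
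By (15) again, $\Gamma=M+B/D-\Delta_J(\zeta)/D$. At $u=\beta$ we have $\Gamma=\rho_m$ and $\Delta_J(\zeta)=\Delta_1(\zeta(\beta))=0$. Integrating from $u$ to $\beta$,
$$\Gamma(u)=\rho_m-\frac{\Delta_{J(u)}(\zeta(u))}{D(u)}+\frac m{m-1}\int_u^\beta\frac{\Delta_{J(s)}(\zeta(s))}{D(s)^2}\,ds .$$
The integrand is bounded on $[u,\beta]$. By Lemma 6 the last two terms have mean zero, so $\mathrm E_\kappa\Gamma(u)=\rho_m$. ∎

This establishes (P1)–(P3) and completes the proof of Proposition 1.

## VI. Examples

The simplest strategy is *replication*: code the whole stream in order on each channel separately, and keep the longest prefix decoded. On a single channel the scheme of Proposition 3 needs no feedback. Replication thus delivers about $\max_iC_it_i$ bits, and the supremum of the fractions it guarantees is $1/m$.

**Corollary 1.** *Under the criterion of Definition 3, without feedback, replication is optimal for $m=2$ and strictly suboptimal for every $m\ge3$.*

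*Proof.* We have $\rho_2=2$. For $m\ge3$, the function $\psi$ in the proof of Lemma 1 decreases strictly on $(1,y_m)$ from $\psi(1+)=m$. ∎

For three channels, $y_3\approx2.817$. A layer that is due when $v(t)=k$ should be spread over the slots with $0.208k<C_is\le0.585k$, approximately. The guaranteed fraction is about $0.364$.

The table compares $\rho_m$ with the lower bound on it that comes from priority encoding. Replication corresponds to the factor $m$.

| $m$ | 2 | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| $1+\frac12+\cdots+\frac1m$ | 1.500 | 1.833 | 2.083 | 2.283 | 2.929 | 5.187 |
| $\rho_m$ | 2.000 | 2.746 | 3.219 | 3.565 | 4.560 | 7.459 |

If the channels are noiseless while alive, the probability in (1) is either $0$ or $1$. Proposition 1 is then a zero-error statement. Encode one bit stream into $m$ bit streams, so that any $m$ prefixes of sufficiently large total length $n$ determine the first $\lfloor rn\rfloor$ source bits. This is possible when $r<1/\rho_m$ and impossible when $r>1/\rho_m$.

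## VII. Conclusion and Future Work

For $m$ parallel channels that die, we have found the largest fraction of the accumulated capacity that can be guaranteed in order over all sufficiently long death patterns. Separately coded layers approach it, and state feedback improves it by exactly the factor $\rho_m$. The following questions are not settled here.

- If the joint death distribution is known and only expected volume matters, a code may give up on unlikely patterns. Our scheme still applies, but our converse does not. The largest gain from state feedback in that setting, particularly for independent lifetimes, remains to be found.
- The converse averages over many scales of lifetime. When lifetimes are confined to a bounded range of scales, the best fraction may be larger.
- One may ask for a prefix length other than a multiple of $v(t)$. It would be useful to know for which such requirements separate coding of layers remains optimal.
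- In a network with relays, the benchmark $v(t)$ becomes a time-dependent minimum cut. The corresponding fraction may depend on the topology.
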